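# A Facet Proof of the Decomposition Theorem for k-Adaptability under Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** In k-adaptable robust combinatorial optimization, k solutions are prepared in advance and the cheapest is used once the costs are known. For fixed k and continuous budgeted cost uncertainty, Chassein reduced this problem to $O(n^{2k-1})$ subproblems with separable objective functions. Tan and Gao lowered the number to $O(n^k)$. Both proofs dualize the adversary problem and then discretize the dual variables. We give a shorter proof of the $O(n^k)$ bound which needs neither step. The outcomes available to the adversary form a sum of segments and rays in $\mathbb{R}^{k+1}$, and the worst case lies on a facet of this polyhedron. The inequality of the facet gives the subproblem, and its dimension gives the count.

**Keywords** Robust Optimization; k-Adaptability; Combinatorial Optimization; Budgeted Uncertainty; Zonotopes

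## 1 Introduction and Motivation

Bertsimas and Sim [2] showed that a minmax combinatorial problem with budgeted cost uncertainty reduces to $n+1$ nominal problems. Poss [9] extended this to uncertainty sets given by a fixed number of knapsack constraints. The concept of k-adaptability [1, 7] is less conservative, since one of k prepared solutions may be selected after the scenario is observed. We consider the version without first stage decisions, due to Buchheim and Kurtz [3].

The main theorem of Chassein [4, Theorem 2.2] is the counterpart of the Bertsimas–Sim theorem for this version (see also [5, 6]). For fixed k, it reduces the problem to $O(n^{2k-1})$ subproblems whose objective is a sum of one term per item. The proof dualizes the adversary problem and then discretizes two groups of dual variables, one after the other.

The simplest proof we know is that of Tan and Gao [11, Proposition 2.1, Theorem 3.1 and Proposition 3.2], which gives $O(n^k)$ subproblems. They also dualize. They then restrict the dual variables to a compact domain, cut this domain into the cells of a hyperplane arrangement, move from an optimal point to a vertex of its cell, and count the vertices by their active constraints.

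In both proofs, duality supplies some optimal multiplier, and a second argument has to replace it by one from a short list. We avoid the second argument, as well as the dual program. We take the multiplier to be the normal of a facet, and such a normal belongs to the list from the start. The whole work is done in Lemma 2.2, whose proof has three short paragraphs.

Our contribution is this proof. The subproblems are those of [4], and the candidates and their number are those of [11]. The geometric idea we use is classical: the facets of a zonotope are spanned by its generators, and their normals are read off from the associated hyperplane arrangement [12, Section 7.3]. This correspondence explains why we arrive at the same candidates as [11]. Zonotopes were used in a different way by Onn and Rothblum [8], who enumerate their vertices to reduce convex to linear combinatorial optimization.

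### 1.1 Structure of this Paper

Section 2 contains the complete proof of the decomposition theorem. Section 3 illustrates it for $k=1$ and $k=2$ and extends it to several budget constraints. Section 4 concludes the paper. The proof cites one textbook fact about polyhedra, and the appendix shows how to do without it.

### 1.2 The k-adaptable Problem

Let $\mathcal{X}\subset\{0,1\}^n$ be nonempty, and let $c\in\mathbb{R}^n$, $d\in\mathbb{R}^n_+$ and $\Gamma\ge 0$. The continuous budgeted uncertainty set is

$$\mathcal{U}=\Big\{\tilde c\in\mathbb{R}^n : \tilde c_i=c_i+d_i\delta_i\ \ \forall i\in[n],\quad \delta\in[0,1]^n,\quad \sum_{i=1}^n\delta_i\le\Gamma\Big\}.$$

For $d>0$ and integral $\Gamma$ this is the bounded uncertainty set of [4]. We need neither restriction. Writing $X=(x^1,\dots,x^k)$, the problem is

$$\min_{X\in\mathcal{X}^k}\operatorname{val}(X),\qquad\text{where}\quad \operatorname{val}(X)=\max_{\tilde c\in\mathcal{U}}\ \min_{j\in[k]}\ \tilde c^Tx^j. \tag{k-adapt}$$

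Since $c$ may have any sign, maximization problems with profits in $[p_i-d_i,p_i]$ are covered by setting $c=-p$.

## 2 Reformulation by Facets

Let $k\ge1$ be fixed. For $w=(\alpha_1,\dots,\alpha_k,\theta)\in\mathbb{R}^{k+1}_+$ consider the subproblem

$$\min_{X\in\mathcal{X}^k}\ \sum_{i=1}^n f_i^w(x_i^1,\dots,x_i^k), \tag{$P_w$}$$

where

$$f_i^w(v)=c_i\,\alpha^Tv+\max(0,\ d_i\,\alpha^Tv-\theta)\qquad\text{for } v\in\{0,1\}^k.$$

These functions are nonnegative if $c\ge0$. Our aim is a short list of vectors $w$ for which it suffices to solve $(P_w)$. We use the following fact.

**Fact 2.1** ([10, Corollary 7.1b and Section 8.4]). *The sum of a polytope and a finitely generated cone is a polyhedron. A full-dimensional polyhedron in $\mathbb{R}^m$ is the solution set of finitely many linear inequalities, each of which defines a facet, that is, a face of dimension $m-1$.*

We work in $\mathbb{R}^{k+1}$, with one coordinate for the cost of each solution and one for the unspent budget. For $X\in\mathcal{X}^k$ set

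$$b=(c^Tx^1,\dots,c^Tx^k,\ \Gamma),\qquad g_i=(d_ix_i^1,\dots,d_ix_i^k,\ -1),\qquad u=(1,\dots,1,\ 0).$$

The adversary starts at $b$, and raising the cost of item $i$ moves this point in direction $g_i$. All costs can be raised to at least $t$ within the budget exactly if $tu\le b+\sum_i\delta_ig_i$ for some $\delta\in[0,1]^n$. Hence

$$\operatorname{val}(X)=\max\{t: tu\in Z\},\qquad Z=\Big\{b+\sum_{i=1}^n\delta_ig_i-s\ :\ \delta\in[0,1]^n,\ s\in\mathbb{R}^{k+1}_+\Big\}. \tag{1}$$

The variables $\delta_i$ and $s_j$ in the definition of $Z$ range independently, so a linear function $w^Tz$ is maximized over $Z$ term by term. It is bounded above exactly if $w\ge0$, and in this case

$$\max_{z\in Z}w^Tz=w^Tb+\sum_{i=1}^n\max(0,w^Tg_i)=\Gamma\theta+\sum_{i=1}^nf_i^w(x_i^1,\dots,x_i^k)=:h_X(w). \tag{2}$$

Let $e_1,\dots,e_{k+1}$ be the unit vectors. Whatever $X$ is, the directions $g_i$ and $-e_j$ which generate $Z$ belong to

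$$G=\{-e_1,\dots,-e_{k+1}\}\ \cup\ \{(d_iv,\,-1): i\in[n],\ v\in\{0,1\}^k\}.$$

Our list of candidates is

$$\mathcal{W}=\{w\in\mathbb{R}^{k+1}_+ : w^Tu=1,\ w\text{ is orthogonal to }k\text{ linearly independent vectors of }G\}.$$

**Lemma 2.2.** *For every $X\in\mathcal{X}^k$ we have $\operatorname{val}(X)=\min_{w\in\mathcal{W}}h_X(w)$.*

*Proof.* Let $z^*=\operatorname{val}(X)\,u$. By (1) we have $z^*\in Z$. Hence (2) gives $\operatorname{val}(X)=w^Tz^*\le h_X(w)$ for every $w\in\mathcal{W}$.

The set $Z$ contains $b-\mathbb{R}^{k+1}_+$, so by Fact 2.1 it is described by finitely many facet inequalities. By (1), the point $z^*+\varepsilon u$ lies outside $Z$ for every $\varepsilon>0$. Therefore one of these inequalities is tight at $z^*$ and has an outer normal $w$ with $w^Tu>0$. Scale it so that $w^Tu=1$. Since $z^*$ maximizes $w^Tz$ over $Z$, we get $w\ge0$ and $h_X(w)=w^Tz^*=\operatorname{val}(X)$.

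The facet consists of the maximizers of $w^Tz$. In a maximizer, the sign of $w^Tg_i$ fixes $\delta_i$ unless $w^Tg_i=0$, and $s_j=0$ unless $w^Te_j=0$. So any two points of the facet differ by a linear combination of vectors of $G$ which are orthogonal to $w$. The facet has dimension $k$, so $k$ of these vectors are linearly independent. Thus $w\in\mathcal{W}$. □

**Theorem 2.3.** *Let $k\ge1$ be fixed, let $\mathcal{X},c,d,\Gamma$ be as in Section 1.2, and let $q\le n$ be the number of distinct values among $d_1,\dots,d_n$. Problem (k-adapt) can be solved by solving the subproblems $(P_w)$ for $w\in\mathcal{W}$. Their number is*

$$|\mathcal{W}|\le\binom{q(2^k-1)+k+1}{k}\in O(n^k).$$

*The set $\mathcal{W}$ does not depend on $\mathcal{X}$, $c$ or $\Gamma$, and it can be listed with $O(n^k)$ arithmetic operations.*

*Proof.* By (2), an optimal solution $X_w$ of $(P_w)$ minimizes $h_X(w)$ over $X\in\mathcal{X}^k$. Choose $w^*\in\mathcal{W}$ for which $h_{X_w}(w)$ is smallest. Applying Lemma 2.2 twice gives

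$$\operatorname{val}(X_{w^*})\le h_{X_{w^*}}(w^*)=\min_{w\in\mathcal{W}}\ \min_{X\in\mathcal{X}^k}h_X(w)=\min_{X\in\mathcal{X}^k}\operatorname{val}(X).$$

So $X_{w^*}$ is optimal.

Since $v=0$ yields the vector $-e_{k+1}$ again, we have $|G|\le q(2^k-1)+k+1$. Any $k$ linearly independent vectors of $G$ are orthogonal to at most one $w$ with $w^Tu=1$. This $w$ is found by solving a linear system of the fixed order $k+1$, and it is kept if it is nonnegative. □

As $k\le2k-1$, Theorem 2.3 contains Theorem 2.2 of [4].

## 3 Special Cases and an Extension

### 3.1 One and Two Solutions

For $k=1$, the condition $w^Tu=1$ means $w=(1,\theta)$. Orthogonality to a vector of $G$ then means $\theta\in\{0,d_1,\dots,d_n\}$. The subproblems are the $n+1$ nominal problems of Bertsimas and Sim [2].

For $k=2$, each candidate is a normalized cross product of two vectors of $G$. The subproblems are the coordination problems of [4, Section 3], so the algorithms developed there apply to them unchanged.

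As an example, let $x^1=(1,0)$, $x^2=(0,1)$, $c=0$, $\Gamma=1$ and $d_1,d_2>0$. The line through $u$ leaves $Z$ through the parallelogram with corner $b=(0,0,1)$ and sides $g_1=(d_1,0,-1)$ and $g_2=(0,d_2,-1)$. The normal of this facet is

$$w=\frac{(d_2,\ d_1,\ d_1d_2)}{d_1+d_2},$$

and $\operatorname{val}(X)=h_X(w)=d_1d_2/(d_1+d_2)$.

### 3.2 Several Budget Constraints

Nothing in Section 2 depends on having only one budget coordinate. For $k=1$ and knapsack constraints, a reduction of the following kind is due to Poss [9].

**Corollary 3.1.** *Let $k,m\ge1$ be fixed. Replace the constraint $\sum_i\delta_i\le\Gamma$ in $\mathcal{U}$ by $A\delta\le r$, where $A\in\mathbb{R}^{m\times n}$ has columns $A_i$ and $r\in\mathbb{R}^m$. If $\mathcal{U}$ is nonempty, then (k-adapt) can be solved by solving $O(n^{k+m-1})$ subproblems $(P_w)$ with $w=(\alpha,\theta)\in\mathbb{R}^k_+\times\mathbb{R}^m_+$ and*

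$$f_i^w(v)=c_i\,\alpha^Tv+\max(0,\ d_i\,\alpha^Tv-\theta^TA_i).$$

*Proof.* Work in $\mathbb{R}^{k+m}$. Replace the last coordinate of $b$ by $r$, that of $g_i$ by $-A_i$, and that of $u$ by $m$ zeros. Let $G$ consist of the negative unit vectors and all vectors $(d_iv,-A_i)$, so that $|G|\le n2^k+k+m$. Then (1) and (2) hold with $\theta^Tr$ in place of $\Gamma\theta$. Facets now have dimension $k+m-1$, so we require this many linearly independent vectors in the definition of $\mathcal{W}$. The proofs of Lemma 2.2 and Theorem 2.3 apply with these changes. □

## 4 Conclusions and Future Research

For fixed $k$ and continuous budgeted uncertainty, the decomposition of (k-adapt) follows from two properties of one polyhedron. Linear functions are maximized over it term by term, which makes the subproblems separable. Each of its facets is spanned by $k$ directions from a list of length $O(n)$, which leaves $O(n^k)$ subproblems.

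Tan and Gao [11, Proposition 3.3] show that the exponent $k$ is best possible for candidate sets which must work for every feasible set $\mathcal{X}$. For a particular $\mathcal{X}$, many candidates may never occur as facet normals. It would be interesting to identify classes of problems for which this leads to a smaller exponent.

## Appendix

This appendix is not needed for Section 2. It shows that Fact 2.1 can be replaced by linear algebra and a limit. The argument is the classical optimality test of the simplex method, combined with a perturbation.

**Proof of Lemma 2.2 without Fact 2.1:**

*Proof.* The inequality $\operatorname{val}(X)\le\min_{w\in\mathcal{W}}h_X(w)$ did not use Fact 2.1. For the converse, keep the vectors $g_i$ fixed and let $b$ vary subject to $b_{k+1}\ge0$. Let $t(b)$ be the maximum in (1), and set

$$\mu(b)=\min_{w\in\mathcal{W}}\Big(w^Tb+\sum_i\max(0,w^Tg_i)\Big).$$

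The set $\mathcal{W}$ is finite and contains $e_1$, so $\mu$ is continuous. We show that $t(b)\ge\mu(b)$.

Call $b$ *generic* if it lies in no proper affine subspace of the form $-\sum_{i\in I}g_i+\operatorname{span}(F\cup\{u\})$ with $I\subset[n]$ and $F\subset G$. There are only finitely many such subspaces. For generic $b$ write

$$t(b)\,u=b+\sum_i\delta_ig_i-s,\qquad \delta\in[0,1]^n,\ s\ge0. \tag{3}$$

Let $F$ consist of the $g_i$ with $0<\delta_i<1$ and the $-e_j$ with $s_j>0$. Their coefficients in (3) can be moved slightly in both directions. Hence $u\notin\operatorname{span}F$, since otherwise $t(b)$ could be increased. By (3) and genericity, $F\cup\{u\}$ spans $\mathbb{R}^{k+1}$. So $\operatorname{span}F$ is a hyperplane with a normal $w$ satisfying $w^Tu=1$.

Let $v$ be a vector $-e_j$, a vector $g_i$ with $\delta_i<1$, or a vector $-g_i$ with $\delta_i>0$. For small $\varepsilon>0$, we may add $\varepsilon v$ to the right side of (3) without violating the bounds on $\delta$ and $s$. We may also add $\varepsilon((w^Tv)u-v)$, which lies in $\operatorname{span}F$. Together these changes add $\varepsilon(w^Tv)u$, so maximality of $t(b)$ gives $w^Tv\le0$.

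It follows that $w\ge0$, hence $w\in\mathcal{W}$, and that $\delta_i\,w^Tg_i=\max(0,w^Tg_i)$ for all $i$. Also $w^Ts=0$ by the choice of $F$. Multiplying (3) by $w$ now gives $t(b)\ge\mu(b)$.

An arbitrary $b$ is a limit of generic vectors $b^\nu$ with $b^\nu_{k+1}\ge0$. For each of them there is $\delta^\nu\in[0,1]^n$ with $\mu(b^\nu)\,u\le b^\nu+\sum_i\delta_i^\nu g_i$. Passing to a convergent subsequence of the $\delta^\nu$ gives the same inequality for $b$. Thus $t(b)\ge\mu(b)$. □
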